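# Recovering Device Inputs up to Rotation at Any Split Depth: Split Federated Learning with Fully Connected Networks and Small Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), a device runs the first layers of a network and may keep their weights secret. A deeper split point is commonly taken to give more privacy. In this paper, we consider fully connected networks trained by stochastic gradient descent (SGD) with a sufficiently small step size. We show that a server following the protocol can compute the Gram matrix of a device's raw inputs at any split depth, even if one number per sample crosses the split. It needs neither the device's weights nor auxiliary data.

For tanh, sigmoid, softplus, SiLU and GELU networks with input and hidden widths at least two, this holds for almost all initial weights and unit-norm inputs, provided that the number $M$ of local samples is at least the number of device-side parameters. The method reads $\tilde O(M^5)$ iterations and uses polynomially many linear-algebra operations. Its error is $O(\eta+\nu/\eta^2)$ for step size $\eta$ and uplink precision $\nu$, with an instance-dependent constant. For nondegenerate ReLU networks with a dithered downlink, a second method needs no relation between $M$ and the widths, and has polynomial cost at each fixed depth. The Gram matrix fixes the inputs up to an orthogonal map, and under a secret Gaussian initialization no server can learn more about them.

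## I. Introduction

### A. Background

Federated learning [1] keeps data on devices but requires them to train and upload a whole model. Split learning [2] moves most of that work to a server. A device evaluates a front-end sub-model, uploads the intermediate result, and receives the gradient of the loss with respect to that result. SFL [3] runs this exchange for many devices in parallel.

Xu, Li, Liu, Ling and Wen [4] study a wireless version in which every device has its own split point and only server-side layers are aggregated. The front-end weights therefore never leave the device, which they identify as a privacy benefit. Other work withholds these weights for the same purpose [5], or spends device energy on a deeper split to gain privacy [6].

Choosing a split point thus requires knowing what depth protects. A single forward pass through a secret, deep and narrow front-end can reveal very little. During training, however, the server also sees how the front-end responds to the gradients it receives. We ask whether the inputs can be computed from these responses.

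### B. Related Works

Many attacks on split learning are supported by experiments. Feature-space hijacking [7] replaces the returned gradients and uses auxiliary data. UnSplit [8] is passive and needs no auxiliary data, but weakens as the split gets deeper. The passive attacks in [9], [10] train a substitute front-end on auxiliary data, and [9] reports that deeper and narrower front-ends are harder to attack. A recent attack on split language models uses public pretrained weights [11].

Recovery guarantees are available for other observations. Wang, Lee and Lei [12] recover training samples from a weight gradient evaluated at known weights. The server in [4] sees neither of these. In the other direction, gradient descent on a fully connected first layer is rotation invariant [13], and Semenov et al. [14] use this invariance to argue that such front-ends resist reconstruction.

Several of our tools have predecessors. The first- and second-order responses of a network to training are the tangent kernel [15] and the next level of the neural tangent hierarchy [16]. Reading geometry from input-output behavior is a theme of gradient control systems [17]. We use iterated sums [18] as regression features, and the volume argument for barycentric spanners [19]. Block-tridiagonal structure appears as an approximation to the inverse Fisher matrix in [20], and exactly in a lifted Hessian system in [21].

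We know of no published efficient recovery guarantee for a passive server facing a deep front-end with unknown weights.

### C. Contributions

- We give a passive reconstruction algorithm for smooth fully connected front-ends of any depth, with unit-norm inputs and small steps (Theorem 2). Its main hypothesis is that the per-sample gradients span the front-end parameter space. For five standard activations, its nondegeneracy hypotheses hold almost everywhere once there are at least as many samples as front-end parameters (Theorem 1).
- We show that second-order responses suffice at every depth. The pseudo-inverse of a single-sample Hessian couples only adjacent layers, so the secret layers can be separated one by one (Lemma 2).
- For ReLU front-ends, we find a two-step identity in which all secret weights and activation patterns cancel (Lemma 3). With small steps, a dithered downlink and a nondegeneracy condition, it gives recovery at a cost independent of the hidden widths and the input dimension (Theorem 3).

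The step size we require depends on the conditioning of the instance and may shrink exponentially with depth. We do not claim that the algorithms are practical.

### D. Organization

Section II gives the model and the reconstruction problem. Section III solves it for smooth activations, and Section IV treats ReLU. Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. Split Federated Learning Model

The network has $L$ fully connected layers:
$$h_0=x\in\mathbb R^d,\qquad z_r=W_r\bar h_{r-1}\in\mathbb R^{m_r},\qquad h_r=\sigma(z_r).\tag{1}$$
Here $\bar h=(h,1)$, so the last column of $W_r$ is the bias. We write $W_r^\circ$ for the other columns and set $m_0=d$.

Fix one device, with inputs $x_1,\dots,x_M$ and split point $\ell$, where $M\ge2$ and $2\le\ell<L$. Its front-end is $w=(W_1,\dots,W_\ell)\in\mathbb R^P$. We assume $m_r\ge2$ for $r<\ell$. The split width $m=m_\ell$ may be one. Let $f_i(w)$ be the value of $z_\ell$ on $x_i$. Let $F=(f_1,\dots,f_M)$, and let $J_i$ and $J$ be the Jacobians of $f_i$ and $F$.

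Training follows [4].

- **Step 1.** In iteration $t$, the device draws $b$ indices independently and uniformly. For each drawn index $i$, it uploads $f_i(w_t)$ and the label.
- **Step 2.** For each draw, the server returns the gradient $G$ of the loss with respect to the received vector. Both sides take an SGD step of size $\eta_t$.
- **Step 3.** Every $E$ iterations, the server averages the layers common to all back-ends. Front-ends are never transmitted.

We study a window of $T$ iterations, numbered from zero, that starts at initialization or just after an aggregation. Put $\eta=\eta_0$. Let block $i$ of $U_t\in\mathbb R^{Mm}$ be $\eta_t/\eta$ times the sum of the replies to sample $i$ in iteration $t$. With the factor $1/b$ absorbed into the step size,
$$w_{t+1}=w_t-\eta J(w_t)^\top U_t.\tag{2}$$

### B. Communication Model

Each uploaded vector arrives with an arbitrary error of norm at most $\nu\le\eta$. The server knows the widths, $M$, the step sizes and its own replies. It is not given the front-end weights, the inputs or the drawn indices.

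Let $c_i$ be the loss gradient at $f_i(w_0)$ at the start of the window. In Section III, the only property of the server that we use is that every reply $G$ to sample $i$ in the window satisfies
$$\|(\eta_t/\eta)G-c_i\|\le\kappa\eta\tag{3}$$
for some number $\kappa$.

An honest server with a smooth back-end satisfies (3) for small $\eta$, with $\kappa$ independent of $\eta$, whenever $\eta_t=\eta+O(\eta^2)$. Indeed, $T$ steps move every weight by $O(\eta)$, and averaging preserves this bound. This covers constant steps. It also covers the schedule $\eta_t=\lambda/(\gamma+t)$ of [4], for which $|\eta_t-\eta|\le T\eta^2/\lambda$.

### C. Leakage Analysis

Let $K_{ij}=\langle x_i,x_j\rangle$. The following observation is known [13], [14].

**Proposition 1.** *Suppose that the initial $W_1^\circ$ has i.i.d. centered Gaussian entries, independent of everything else. For fixed labels and any server strategy, the law of the messages depends on the inputs only through $K$.*

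*Proof.* Inputs with the same Gram matrix have the form $Ox_i$ with $O$ orthogonal. Replace $(W_1^\circ,x_i)$ by $(W_1^\circ O^\top,Ox_i)$. This preserves every pre-activation and commutes with (2), so it preserves all messages. It also preserves the law of the initialization. ∎

The strongest possible reconstruction goal is therefore
$$\text{(P1)}\qquad\text{compute }K\text{ from the messages, up to a relabeling of the samples.}$$
A solution gives all pairwise distances. It gives the inputs themselves if $d$ linearly independent ones are known and identified among the samples.

Hold $c_i$ fixed and define $o_i(w)=\langle c_i,f_i(w)\rangle$. At $w_0$, put
$$o_i=o_i(w_0),\quad g_i=\nabla o_i,\quad H_i=\nabla^2o_i,\quad \delta_r^i=\partial o_i/\partial z_r,\quad D_r^i=\operatorname{diag}\sigma'(z_r^i).$$
Thus $g_i$ is the ordinary per-sample gradient. Its block in layer $r$ is $\delta_r^i(\bar h_{r-1}^i)^\top$.

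**Assumption 1.** *The activation is $C^3$, the inputs have unit norm, and at $w_0$:*

- *(a) $g_1,\dots,g_M$ span $\mathbb R^P$;*
- *(b) every $D_r^i$ with $r<\ell$ is invertible, and every $\delta_r^i$ with $r\le\ell$ is nonzero;*
- *(c) $f_1,\dots,f_M$ take distinct values.*

Condition (a) forces $M\ge P$. For standard networks, nothing more is needed.

**Theorem 1.** *Let $\sigma$ be tanh, sigmoid, softplus, SiLU or GELU. Let the loss on $z_L$ be the squared loss, or softmax cross-entropy with at least two classes. If $M\ge P$, then for any labels, Assumption 1 holds for almost all weights of (1) and almost all unit-norm inputs.*

*Proof.* See Appendix A. ∎

We enlarge $\kappa$ in (3) so that it also bounds:

- $M$, $b$, $T$, all $\|c_i\|$, and all $1/\|f_i(w_0)-f_j(w_0)\|$ with $i\ne j$;
- the derivatives of $F$ of orders zero to three on the unit ball around $w_0$;
- the norms of the pseudo-inverses of the matrices that Algorithm 1 below factorizes on exact input.

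This condition number can still be chosen independently of $\eta$ and $\nu$.

## III. Proposed Solution

We divide P1 into two sub-problems. The first extracts rotation-invariant derivatives from the messages. The second recovers the inputs from those derivatives.

### A. Estimating the Local Geometry

The first sub-problem is
$$\text{(P2)}\qquad\text{estimate }\ o_k,\quad \Theta_{ij}=\langle g_i,g_j\rangle,\quad \mathsf H^k_{ij}=g_i^\top H_kg_j.$$
The server cannot reset the device or choose its batches. However, to second order in $\eta$, the messages are linear in how often each sample and each ordered pair of samples has been drawn, apart from a correction that the server can estimate. Random sampling varies these counts enough to identify the coefficients.

**Lemma 1.** *There is an absolute constant $C_1$ such that the following holds. Suppose Assumption 1 and (3) hold, $0<p<1$, and $T\ge C_1M^5\ln(Mb/p)$. With probability at least $1-p$, linear regression solves P2 with error at most $\kappa^{C_1}(\eta+\nu/\eta^2)$, provided that this quantity is at most one.*

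*Proof.* See Appendix B. ∎

### B. Separating the Layers

The second sub-problem is
$$\text{(P3)}\qquad\text{compute }K\text{ from }(o,\Theta,\mathsf H).$$
These data give the $g_i$ and $H_i$ up to one unknown rotation of $\mathbb R^P$, which mixes all layers. We first locate the last layer, using the fact that the output is linear in it. We then descend through the network.

Let $\mathcal L_r\subset\mathbb R^P$ be the coordinate subspace of layer $r$. Let $\Pi_{>r}$ be the orthogonal projector onto $\mathcal L_{r+1}\oplus\dots\oplus\mathcal L_\ell$. With $+$ denoting the Moore–Penrose inverse, define
$$\mathcal Y_{i,r}=\operatorname{range}\big((I-\Pi_{>r})H_i^+\Pi_{>r}\big).$$

**Lemma 2.** *Under conditions (a) and (b) of Assumption 1, each $H_i$ has rank $2\sum_{r=1}^{\ell-1}m_r$, and:*

1. *The equations $\langle g_i,v\rangle=o_i$ have a unique solution $v$, and the vectors $g_i-H_iv$ span $\mathcal L_\ell$.*
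2. *For $1<r<\ell$, we have $\sum_i\mathcal Y_{i,r}=\mathcal L_r$.*
3. *$\mathcal Y_{i,1}=\{\alpha\bar x_i^\top:\alpha\in\mathbb R^{m_1}\}\subset\mathcal L_1$.*

*Proof.* See Appendix C. ∎

By part 3, the principal angles between $\mathcal Y_{i,1}$ and $\mathcal Y_{j,1}$ all equal the angle between the lines through $\bar x_i$ and $\bar x_j$. This leads to Algorithm 1.

> **Algorithm 1: Layer Separation for P3**
>
> **Input:** $o$, $\Theta$, $\mathsf H^1,\dots,\mathsf H^M$ and the widths.
>
> 1. Set $\tilde g_i=\Theta^{1/2}e_i$, $\tilde H_i=(\Theta^+)^{1/2}\mathsf H^i(\Theta^+)^{1/2}$ and $\tilde v=(\Theta^+)^{1/2}o$.
> 2. Let $\Pi$ be the projector onto the span of the vectors $\tilde g_i-\tilde H_i\tilde v$.
> 3. For $r=\ell-1,\dots,2$, add to $\Pi$ the projector onto the range of the concatenated matrix $[(I-\Pi)\tilde H_i^+\Pi]_{i\le M}$.
> 4. For each $i$, let $Y_i$ be the projector onto the range of $(I-\Pi)\tilde H_i^+\Pi$.
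>
> **Output:** $\hat K_{ij}=2\|Y_iY_j\|_{\rm op}-1$.

On inexact input, we symmetrize $\Theta$ and $\mathsf H^i$. Before taking a square root, pseudo-inverse or range, we truncate the singular value decomposition to the exact rank. These ranks are known: $P$ for $\Theta$, $2\sum_{r=1}^{\ell-1}m_r$ for $\tilde H_i$, $m_r(m_{r-1}+1)$ for layer $r$, and $m_1$ in step 4.

### C. Overall Guarantee and Complexity

**Theorem 2.** *There is an absolute constant $C_0$ such that the following holds at every split depth $\ell\ge2$ and split width $m\ge1$. Suppose Assumption 1 and (3) hold, $0<p<1$, and*
$$T=\lceil C_0M^5\ln(Mb/p)\rceil,\qquad \varepsilon:=\kappa^{C_0\ell}\Big(\eta+\frac{\nu}{\eta^2}\Big)\le1.$$
*With probability at least $1-p$ over the batches, the regression of Lemma 1 followed by Algorithm 1 returns, up to a relabeling of the samples,*
$$\max_{i,j}|\hat K_{ij}-\langle x_i,x_j\rangle|\le\varepsilon.$$
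*It uses polynomially many arithmetic operations and singular value decompositions, on matrices of size polynomial in $M$, $b$ and $\ln(1/p)$.*

*Proof.* See Appendix C. ∎

Theorems 1 and 2 give a statement about the unmodified protocol.

**Corollary 1.** *In the setting of Theorem 1, the following holds for almost every initialization and unit-norm data set. Run SFL with a constant step $\eta$, or with steps $\lambda/(\gamma+t)$, where $\lambda$ is fixed and $\eta=\lambda/\gamma$. Let $\nu\le\eta^3$. With probability at least $1-p$, the honest server recovers $K$ from the first $T$ iterations with error $O(\eta)$ as $\eta\to0$.*

Thus $3\log_2(1/\eta)+O(1)$ bits per uploaded coordinate suffice. Theorem 2 also applies to any later window in which its hypotheses hold. The server does not need to know the activation used in the front-end.

## IV. ReLU Front-Ends of Arbitrary Width

ReLU networks violate condition (a), because rescaling a hidden unit and its outgoing weights leaves the output unchanged. We treat them by a different argument, which needs neither $M\ge P$ nor unit-norm inputs.

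In this section, $o_i(w)$ is the first coordinate of $f_i(w)$, and $\delta_r^i=\partial o_i/\partial z_r$. Suppose that no hidden front-end pre-activation vanishes at $w_0$. Freezing the $0/1$ matrices $D_r^i$ turns $o_i$ into a polynomial in $w$ that agrees with the network near $w_0$. Define
$$\rho=\langle\bar x_i,\bar x_j\rangle=1+K_{ij},\qquad \pi_r=\langle h_r^i,D_r^j\delta_r^i\rangle\quad(1\le r<\ell).$$
For these polynomials, take one step on sample $i$ and then one on sample $j$:
$$w'=w_0+s\nabla o_i(w_0),\qquad w''=w'+u\nabla o_j(w').$$
Let $\tau_1$ be the coefficient of $s^\ell$ in $o_j(w')$. Let $\tau_2$ be the coefficient of $s^{\ell(\ell-1)}u^\ell$ in $o_i(w'')$.

**Lemma 3.** *We have $\tau_1=\rho\prod_{r<\ell}\pi_r$ and $\tau_2=\rho\,\tau_1^{\ell-1}$. Hence, whenever $\tau_1\ne0$,*
$$\langle x_i,x_j\rangle=\tau_2/\tau_1^{\ell-1}-1.\tag{4}$$

*Proof.* See Appendix D. ∎

Both coefficients are derivatives at $s=u=0$, so the device never has to take a large step. To measure them passively, we use a dithered downlink. Every reply to sample $i$ is assumed to satisfy
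$$(\eta_t/\eta)G=c_i+\zeta+O(\eta).\tag{5}$$
The vectors $\zeta$ are i.i.d., bounded and independent of the batches, and they have a density on $\mathbb R^m$. Their amplitude may be any fixed positive number. An honest server with a locally smooth back-end produces (5) when it uses subtractively dithered quantization [22].

**Theorem 3.** *Let $\sigma$ be ReLU. Suppose that no hidden front-end pre-activation vanishes at $w_0$, the $f_i(w_0)$ are distinct, $\tau_1\ne0$ for all pairs $i,j$, and (5) holds. For $0<p<1$, there is a window length $T=(Mm)^{O(\ell^2)}\ln(2/p)$ such that, with probability at least $1-p$, the server computes $K$ with error at most*
$$C\big(\eta+\nu/\eta^{\ell^2}\big)$$
*whenever this quantity is at most one. The constant $C$ depends on the instance, the batches and the dithers, but not on $\eta$ or $\nu$. The number of operations is polynomial in $T$ and $b$, and is independent of $d$ and the hidden widths.*

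*Proof.* See Appendix D. ∎

The hypotheses on $w_0$ are typical of wide networks. Take distinct unit-norm inputs, no two of them antipodal, and independent $W_r$ with i.i.d. centered Gaussian entries. Appendix D shows that the hypotheses then hold with probability at least $1-M^2\sum_{r=1}^{\ell-1}(3/4)^{m_r}$.

## V. Conclusion

We studied what a secret front-end reveals during SFL. For fully connected networks in the stated small-step regimes, a passive server computes the inputs up to an orthogonal map at every split depth. This matches the limit set by rotation invariance. For smooth activations, the second-order response suffices however many layers the device keeps.

Depth may still raise the precision that an attack needs, since we do not bound $\kappa$ for random or trained networks. The results also do not cover large step sizes or convolutional front-ends such as those used in the experiments of [4].

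## Appendix

### A. Proof of Theorem 1

The weights and inputs range over a connected analytic manifold. Each of (a)–(c) is the nonvanishing of finitely many analytic functions on it. It suffices to show that none of these functions is identically zero.

*1) A property of the activations.* We claim that if polynomials $p,q,y$ satisfy $p\sigma+q\sigma'+y=0$, then all three vanish.

- For tanh, sigmoid and SiLU, $\sigma$ and $\sigma'$ have degrees one and two in a function transcendental over $\mathbb R(s)$, namely tanh or the sigmoid.
- For softplus, letting $s\to-\infty$ gives $y=0$. The coefficients of $e^s$ and $e^{2s}$ then give $p+q=0$ and $p/2+q=0$.
- For GELU, $\sigma=s\Phi$ with $\Phi$ the Gaussian distribution function. The relation reads $(sp+q)\Phi+sq\Phi'+y=0$. The limits $s\to-\infty$ and $s\to+\infty$ give $y=0$ and $sp+q=0$. Hence $q=p=0$.

*2) Adding one unit.* Let $\mathcal U,\mathcal W$ be finite-dimensional spaces of analytic functions on the unit sphere, and let $o$ be a nonconstant analytic function. We claim that there is $z=\alpha o+\beta$, with $\alpha\ne0$, such that
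$$u\sigma(z)+u'\sigma'(z)+y=0,\quad u,u'\in\mathcal U,\ y\in\mathcal W\quad\Longrightarrow\quad u=u'=y=0.\tag{6}$$

Choose a point $x_*$ where $do\ne0$. Choose local analytic coordinates $\theta$ centered there, with $\theta_1=o-o(x_*)$. Take bases of $\mathcal U$ and $\mathcal W$ adapted to the filtration by order of vanishing at $x_*$. The lowest-order Taylor terms $p_k$ of the first basis are then linearly independent, as are the terms $q_l$ of the second.

Put $z=\alpha(o-o(x_*))$ and $\theta=s/\alpha$. Multiply each basis function by $\alpha$ raised to its order of vanishing. As $\alpha\to\infty$, the family in (6) converges pointwise in $s$ to
$$\{p_k(s)\sigma(s_1),\ p_k(s)\sigma'(s_1),\ q_l(s)\}.$$
This family is independent by part 1, applied with the other coordinates fixed. Independence is witnessed by a nonzero determinant at finitely many points, so it persists for large $\alpha$.

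*3) Adding one layer.* We construct a scalar-output network of any depth and any hidden widths with two properties. Its output $o$ is nonconstant, and the partial derivatives of $o$ in the weights are independent functions on the sphere.

At depth one, these derivatives are the input coordinates and the constant $1$. They are independent because $d\ge2$.

Given such a network of depth $r$, let $\mathcal U$ be the span of the derivatives. It contains $1$. Replace the output unit by $m_r$ units $z_a=\alpha_ao+\beta_a$, and add a layer with output $o^{\rm new}=\sum_a\sigma(z_a)$. Choose the $z_a$ successively by (6), with
$$\mathcal W=\mathcal U+\sum_{a'<a}\big(\mathcal U\sigma(z_{a'})+\mathcal U\sigma'(z_{a'})\big).$$
For a weight direction $\xi$,
$$\partial_\xi o^{\rm new}=\xi_{r+1,\rm bias}+\sum_a\xi_{r+1,a}\sigma(z_a)+\sum_a\sigma'(z_a)\,\partial_\xi z_a.$$
Here $\partial_\xi z_a$ is $\alpha_a$ times the derivative of $o$ in the direction $(\xi_1,\dots,\xi_{r-1},\xi_{r,a}/\alpha_a)$, where $\xi_{r,a}$ is row $a$ of $\xi_r$. It therefore belongs to $\mathcal U$.

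If $\partial_\xi o^{\rm new}=0$, then (6) gives $\xi_{r+1}=0$ and $\partial_\xi z_a=0$ for all $a$. The induction hypothesis gives $\xi=0$. The new output is nonconstant, again by (6).

*4) Completing the proof.* Use this network at depth $L$ for the first output, and set the other rows of $W_L$ to zero. The loss of sample $i$ is then $\mathcal E_i(o(x_i))$, where $\mathcal E_i'(o(\cdot))$ is a nonzero analytic function. Hence
$$g_i=\mathcal E_i'(o(x_i))\nabla_wo(x_i).$$
By independence, some $P$ inputs make the vectors $\nabla_wo(x_i)$ a basis. A small perturbation makes the scalar factors nonzero. This proves that (a) holds somewhere.

The vector $\delta_r^i$ is the bias component of $g_i$ in layer $r$, so it is not identically zero. Neither is $\sigma'(z_{r,a}^i)$, since its bias is free. Finally, $z_\ell$ is nonconstant in $x$ because $o$ is, which gives (c). ∎

### B. Proof of Lemma 1

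In this appendix, $O(\cdot)$ hides a fixed power of $\kappa$. For large $C_1$, the smallness condition keeps $w_t$ in the unit ball around $w_0$.

Every received vector is within $O(\eta)$ of its $f_i(w_0)$. By (c), clustering identifies the drawn indices up to relabeling once all samples have appeared. The server replaces $c_i$ by its first scaled reply to sample $i$. This changes the quantities in P2 by $O(\eta)$, so we may treat $c_i$ as known.

We use a standard consequence of the Chernoff bound:

$(*)$ If a goal needs at most $N$ successes, and each trial before it is reached succeeds with conditional probability at least $q$, then $\lceil(2N+8\ln(1/p))/q\rceil$ trials suffice with probability at least $1-p$.

*1) Expansion.* Let $n_t\in\mathbb N^M$ count the samples in batch $t$. The server knows
$$\Delta_t=U_t-(n_{t,i}c_i)_i=O(\eta).$$
To a history $(n_0,\dots,n_{t-1})$ attach the integer feature vector $\phi=(1,S,Q,R)$, where
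$$S=\sum_{s<t}n_s,\qquad Q=\sum_{s'<s<t}n_{s'}n_s^\top,\qquad R=\sum_{s<t}n_sn_s^\top.$$
Write $J=J(w_0)$. Equation (2) gives $w_t-w_0=-\eta\sum_iS_ig_i+O(\eta^2)$. Substituting this back into (2),
$$w_t-w_0=-\eta\sum_iS_ig_i+\eta^2\sum_{i,j}Q_{ij}H_jg_i-\eta J^\top\sum_{s<t}\Delta_s+O(\eta^3).$$
Put $\Gamma_{ijk}=\mathsf H^j_{ik}+\mathsf H^k_{ij}$. Taylor's formula and $SS^\top=Q+Q^\top+R$ yield
$$f_k(w_t)=f_k(w_0)-\eta\sum_iS_iJ_kg_i+O(\eta^2),\tag{7}$$
$$o_k(w_t)+\eta\Big\langle Jg_k,\sum_{s<t}\Delta_s\Big\rangle=o_k-\eta\sum_iS_i\Theta_{ik}+\eta^2\sum_{i,j}\Big(Q_{ij}\Gamma_{ijk}+\tfrac12R_{ij}\mathsf H^k_{ij}\Big)+O(\eta^3).\tag{8}$$
Apart from the remainders, both right-hand sides are linear in $\phi$.

*2) Two more batches test every linear functional.* Let $\mathcal V$ be the span of the features of all finite histories. Its dimension $N$ is at most $4M^2$. For a linear functional $\psi$ on $\mathcal V$, write $\psi(h)$ for its value on the feature of a history $h$.

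Fix $h$ of length at most $T$. Let $u$ be the maximum of $|\psi|$ over $h$, $hn$ and $hnn'$, for all batches $n,n'$. Define
$$q(n,n')=\psi(hnn')-\psi(hn)-\psi(hn')+\psi(h).$$
This is the value of $\psi$ at $(0,0,nn'^\top,0)$, and $|q|\le4u$. For every history $h'$,
$$\psi(h'n)-\psi(h')=\psi(n)-\psi(\emptyset)+\sum_{n'\in h'}q(n',n).$$
Taking $h'=h$ gives $|\psi(n)-\psi(\emptyset)|\le(2+4T)u$. Summing the increments along $h$ then bounds $\psi(\emptyset)$, and we obtain
$$|\psi|\le25T^2u\quad\text{on all histories of length at most two.}\tag{9}$$
The same identities show that $u=0$ implies $\psi=0$.

One of $\psi(h),\psi(hn),\psi(hnn')$ has maximum modulus $u$. It is a function of at most $s=2b$ independent uniform indices, and is a sum of functions of at most two indices. We claim that its modulus is at least $u/(16s^2)$ with probability at least $M^{-2}$. There are three cases.

- Some mixed difference in two indices has modulus at least $u/(4s^2)$. It does not depend on the other indices. For every value of those, one of its four corners has the claimed size.
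- Otherwise, each first difference varies by at most $u/(4s)$. If one has modulus at least $u/(2s)$ somewhere, it has modulus at least $u/(4s)$ everywhere. One of its two endpoints then has the claimed size.
- Otherwise, the function varies by at most $u/2$, so its modulus is always at least $u/2$.

Call a feature a *read of $k$* if sample $k$ is drawn in the iteration following that history. This happens independently with probability at least $1/M$. Consequently, with conditional probability at least $M^{-3}$, the next three iterations contain a read of $k$ with
$$|\psi|\ge u/(64b^2).\tag{10}$$

*3) The reads contain a well-conditioned basis.* Fix $k$. While its reads do not span $\mathcal V$, apply (10) to a nonzero $\psi$ that annihilates them. At most $N$ successes give full rank.

Next, keep a basis of $\mathcal V$ among the reads. Suppose that a history of length at most two has a coordinate of modulus above $3200b^2T^2$ in this basis. Apply (9) and (10) to that coordinate functional. A success supplies a read whose coordinate has modulus at least two. Exchanging it into the basis at least doubles the volume of the basis.

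The volume is at least one, by integrality, and at most $(3b^2T^2)^N$. So there are at most $N\log_2(3b^2T^2)$ exchanges.

By $(*)$ and a union bound over $k$, the stated $T$ suffices. With probability at least $1-p$, every feature of a history of length at most two is then a combination of the reads of each $k$, with coefficients of total size $O(1)$. The minimum-norm coefficients satisfy the same type of bound, and the server can compute them.

*4) Estimation.* Apply these combinations to (7), and subtract the value at the empty history from the value at the history $(be_i)$. This gives $J_kg_i$, and hence $\Theta_{ik}=\langle c_k,J_kg_i\rangle$, with error $O(\eta+\nu/\eta)$. Any single read gives $o_k$ with error $O(\eta)$.

The left-hand side of (8) is now known with error $O(\eta^3+\nu)$. Apply the combinations to it, using
$$\phi(be_i,be_j)-\phi(be_i)-\phi(be_j)+\phi(\emptyset)=(0,0,b^2e_ie_j^\top,0).$$
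This gives $\Gamma_{ijk}$ with error $O(\eta+\nu/\eta^2)$. Finally, as in the formula for Christoffel symbols,
$$2\mathsf H^k_{ij}=\Gamma_{ijk}+\Gamma_{jik}-\Gamma_{kij}.\qquad∎$$

### C. Proofs of Lemma 2 and Theorem 2

*1) The last layer.* Let $\Pi_\ell$ be the projector onto $\mathcal L_\ell$. Since $o_i$ is linear in $W_\ell$,
$$\langle\nabla o_i(w),\Pi_\ell w\rangle=o_i(w).$$
Thus $v=\Pi_\ell w_0$ solves the equations in part 1, uniquely by (a). Differentiating gives $H_iv+\Pi_\ell g_i=g_i$. The vectors $\Pi_\ell g_i$ span $\mathcal L_\ell$, which proves part 1.

*2) Factoring the Hessian.* Fix a sample and omit its index. For a direction $\xi=(\xi_1,\dots,\xi_\ell)$ and $1\le r<\ell$, put
$$\alpha_r=\xi_r\bar h_{r-1},\qquad \beta_r=(\xi_{r+1}^\circ)^\top\delta_{r+1}.$$
The map $B:\xi\mapsto(\alpha,\beta)$ is a direct sum of maps $B_r$ on the layers:
$$B_1\xi_1=\alpha_1,\qquad B_r\xi_r=(\alpha_r,\beta_{r-1})\quad(1<r<\ell),\qquad B_\ell\xi_\ell=\beta_{\ell-1}.$$
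Each is onto. Indeed, $\delta_r\ne0$ lets $\xi_r^\circ$ produce any $\beta_{r-1}$, and the bias column then produces any $\alpha_r$.

Let dots denote derivatives along $w_0+s\xi$ at $s=0$. Then $\dot z_1=\alpha_1$ and
$$\dot z_r=\alpha_r+W_r^\circ D_{r-1}\dot z_{r-1}.$$
Write this as $\dot z=Z\alpha$, over the layers $r<\ell$. The matrix $Z$ is block triangular with identity diagonal. Differentiating once more gives $\ddot z_1=0$ and
$$\ddot z_{r+1}=2\xi_{r+1}^\circ D_r\dot z_r+W_{r+1}^\circ\big(D_r\ddot z_r+\sigma''(z_r)\odot\dot z_r\odot\dot z_r\big).$$
Pair this with $\delta_{r+1}$, use $\delta_r=D_rW_{r+1}^{\circ\top}\delta_{r+1}$, and sum over $r$. With $\Lambda_r=\operatorname{diag}\big(\sigma''(z_r)\odot W_{r+1}^{\circ\top}\delta_{r+1}\big)$, we get
$$\xi^\top H\xi=\sum_{r<\ell}\big(2\beta_r^\top D_r\dot z_r+\dot z_r^\top\Lambda_r\dot z_r\big).$$
Therefore, with $D$ and $\Lambda$ block diagonal,
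$$H=B^\top AB,\qquad A=\begin{pmatrix}Z^\top\Lambda Z&Z^\top D\\ DZ&0\end{pmatrix}.$$
The matrix $A$ is invertible and $B$ has full row rank. This gives the stated rank, and the Penrose identities give
$$H^+=B^+A^{-1}(B^+)^\top.$$

The equation $A(\alpha,\beta)=(p,q)$ says that $DZ\alpha=q$ and $\Lambda Z\alpha+D\beta=Z^{-\top}p$. Since $Z^{-1}$ is block bidiagonal, its solution is
$$\alpha_r=D_r^{-1}q_r-W_r^\circ q_{r-1},\qquad \beta_r=D_r^{-1}p_r-W_{r+1}^{\circ\top}p_{r+1}-D_r^{-1}\Lambda_rD_r^{-1}q_r,\tag{11}$$
where $q_0=0$ and $p_\ell=0$. In particular, $H^+$ couples only equal or adjacent layers.

*3) Descending one layer.* Apply $(B^+)^\top$ to vectors supported on layers above $r$. The result $(p,q)$ has $p_s=0$ for $s\le r$ and $q_s=0$ for $s<r$. The component $q_r$ can be any vector, because $(B_{r+1}^+)^\top$ is onto.

By (11), $\alpha_s=\beta_s=0$ for $s<r$, while $\alpha_r=D_r^{-1}q_r$ is arbitrary. For $r=1$, this gives
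$$\mathcal Y_{i,1}=\operatorname{range}B_1^+=\{\alpha\bar x_i^\top:\alpha\in\mathbb R^{m_1}\},$$
which is part 3. For $r>1$, it gives
$$\mathcal Y_{i,r}=\{B_r^+(\alpha,0):\alpha\in\mathbb R^{m_r}\}\subset\mathcal L_r.$$

The minimum-norm solution of $\xi_r\bar h_{r-1}=\alpha$ is $\alpha\bar h_{r-1}^\top/\|\bar h_{r-1}\|^2$. If $\alpha\perp\delta_r$, this solution also has $\beta_{r-1}=0$, so it equals $B_r^+(\alpha,0)$. Hence $\mathcal Y_{i,r}$ contains $\Omega\delta_r^i(\bar h_{r-1}^i)^\top$ for every skew-symmetric $\Omega$.

By (a), the matrices $\delta_r^i(\bar h_{r-1}^i)^\top$ span $\mathcal L_r$. So $\sum_i\mathcal Y_{i,r}$ contains $\Omega\xi_r$ for all skew-symmetric $\Omega$ and all $\xi_r\in\mathcal L_r$. Every rank-one matrix $\alpha y^\top$ has this form. Since $m_r\ge2$, choose a unit vector $e\perp\alpha$ and take $\Omega=\alpha e^\top-e\alpha^\top$ and $\xi_r=ey^\top$. This proves part 2. ∎

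*4) Proof of Theorem 2.* Let $V=[g_1,\dots,g_M]$, so that $\Theta=V^\top V$. By (a), $O=(\Theta^+)^{1/2}V^\top$ satisfies $O^\top O=I_P$. On exact input, step 1 of Algorithm 1 gives
$$\tilde g_i=Og_i,\qquad \tilde H_i=OH_iO^\top,\qquad \tilde v=Ov.$$
By Lemma 2, steps 2 and 3 end with $\Pi=O\Pi_{>1}O^\top$, and $Y_i$ projects onto $O\mathcal Y_{i,1}$. For unit-norm inputs,
$$\|Y_iY_j\|_{\rm op}=\frac{|\langle\bar x_i,\bar x_j\rangle|}{\|\bar x_i\|\,\|\bar x_j\|}=\frac{1+K_{ij}}2.$$
The algorithm is therefore exact on exact input.

For inexact input, we use standard perturbation bounds [23]. Suppose that a matrix $X$ is perturbed by norm $e\le1/(4\|X^+\|)$ and then truncated to its original rank. The result is within $2e$ of $X$. Its range projector changes by $O(\|X^+\|e)$, and its pseudo-inverse by $O(\|X^+\|^2e)$.

The square roots in step 1 change by at most $\kappa^{O(1)}$ times the error in their arguments. This holds because the square root is $\lambda^{-1/2}$-Lipschitz on $\{0\}\cup[\lambda,\infty)$, and hence in Frobenius norm on symmetric matrices with spectrum in that set.

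There are $O(\ell)$ successive stages, each multiplying the error by at most $\kappa^{O(1)}$. Lemma 1 completes the proof for large $C_0$. The operation count follows from $\ell\le P\le M$. ∎

### D. Proofs for ReLU Front-Ends

*1) Proof of Lemma 3.* With frozen patterns, the degree-$\ell$ part of $o_k$ is
$$e_1^\top W_\ell^\circ D_{\ell-1}^kW_{\ell-1}^\circ\cdots D_1^kW_1\bar x_k.$$
Substituting the rank-one blocks of a gradient shows that, at any $w$, the coefficient of $u^\ell$ in $o_k(w+u\nabla o_j(w))$ is
$$\langle\bar x_j,\bar x_k\rangle\prod_{r<\ell}\langle h_r^j(w),D_r^k\delta_r^j(w)\rangle.\tag{12}$$
At $w_0$, with the indices renamed, this is the formula for $\tau_1$.

The layers of $w'$ are $W_r+s\delta_r^i(\bar h_{r-1}^i)^\top$. Forward and backward induction give
$$h_r^j(w')=s^r\rho\,\pi_1\cdots\pi_{r-1}\,D_r^j\delta_r^i+\text{lower powers of }s,$$
$$\delta_r^j(w')=s^{\ell-r}\pi_{r+1}\cdots\pi_{\ell-1}\,D_r^jh_r^i+\text{lower powers of }s.$$
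The patterns are commuting projectors, and $D_r^ih_r^i=h_r^i$. Therefore
$$\langle D_r^j\delta_r^i,\ D_r^iD_r^jh_r^i\rangle=\pi_r.$$
In (12) with $w=w'$ and $k=i$, each of the $\ell-1$ factors in the product thus has degree at most $\ell$ in $s$. Its coefficient of $s^\ell$ is $\rho\prod_r\pi_r=\tau_1$. Hence $\tau_2=\rho\,\tau_1^{\ell-1}$. ∎

*2) Proof of Theorem 3.* For fixed $T$ and small $\eta$, the patterns do not change during the window, and clustering identifies the indices.

For a nonzero multi-index $\mu\in\mathbb N^{Mm}$, define an operator $\mathcal B_\mu$ on polynomials by
$$\varphi\big(w+J(w)^\top y\big)=\varphi(w)+\sum_{\mu\ne0}y^\mu(\mathcal B_\mu\varphi)(w).$$
A *word* is a sequence $\omega=(\mu_1,\dots,\mu_q)$ of such multi-indices, each involving at most $b$ distinct samples. The empty word is allowed. Put $|\omega|=\sum_a|\mu_a|$ and
$$\phi_t(\omega)=\sum_{t_1<\dots<t_q<t}U_{t_1}^{\mu_1}\cdots U_{t_q}^{\mu_q}.$$
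The server knows these numbers. With $N=\ell^2$, iterating (2) gives
$$o_k(w_t)=\sum_{|\omega|\le N}(-\eta)^{|\omega|}\phi_t(\omega)\,(\mathcal B_{\mu_1}\cdots\mathcal B_{\mu_q}o_k)(w_0)+O(\eta^{N+1}).\tag{13}$$
There are at most $2(2Mm)^N$ words in this sum. The numbers $\tau_1$ and $\tau_2$ are among the unknowns $(\mathcal B_{\mu_1}\cdots\mathcal B_{\mu_q}o_k)(w_0)$, with $|\omega|=\ell$ and $|\omega|=\ell^2$ respectively.

Let $U_t^0$ and $\phi_t^0$ be obtained by deleting the $O(\eta)$ term in (5). We show that the vectors $\phi_t^0$, at the times when $k$ is drawn, have full rank.

Fix the history before time $t$ and a nonzero vector $\psi$ indexed by words. Choose $\omega=(\mu_1,\dots,\mu_q)$ with $\psi_\omega\ne0$ and $|\omega|$ maximal. View $\langle\psi,\phi^0_{t+q}\rangle$ as a polynomial in $U_t^0,\dots,U^0_{t+q-1}$. The monomial $\prod_a(U^0_{t+a-1})^{\mu_a}$ has coefficient
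$$\sum_{\omega'}\psi_{\omega'\omega}\,\phi_t^0(\omega')=\psi_\omega\ne0,$$
where the equality uses maximality.

With probability at least $M^{-N-1}$, the next $q$ batches contain the samples involved in $\mu_1,\dots,\mu_q$ respectively, and the following batch contains $k$. Given these batches, the blocks of the $U^0$ belonging to drawn samples have a joint density. The polynomial is then nonzero almost surely.

Each block of $N+1$ iterations thus raises the rank with probability at least $M^{-N-1}$, until the rank is full. By $(*)$ and a union bound over $k$, the stated $T$ suffices.

On this event, the actual feature matrices converge to full-rank matrices as $\eta\to0$, so their pseudo-inverses stay bounded. Least squares in (13) gives $\tau_1$ and $\tau_2$ with error $O(\eta+\nu/\eta^N)$. Formula (4) is locally Lipschitz because $\tau_1\ne0$. ∎

*3) Gaussian initialization.* For unit-norm inputs, $\langle\bar h_{r-1}^i,\bar h_{r-1}^j\rangle\ge0$ in every layer. Given the earlier layers, each unit is therefore active on both samples with probability at least $1/4$, independently of the other units. Outside an event of probability $M^2\sum_{r=1}^{\ell-1}(3/4)^{m_r}$, every pair shares an active unit in every hidden front-end layer.

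Fix any such patterns. The polynomial $\pi_r$ contains, with coefficient one, the product of the bias of a shared unit in layer $r$ and the weights along an active path to the first output. For $i\ne j$, the polynomial $o_i-o_j$ contains a shared input-to-output path whose coefficient is a nonzero coordinate of $x_i-x_j$. Both polynomials are therefore nonzero almost surely, and there are only finitely many patterns. The biases make all pre-activations nonzero almost surely. Finally, $\rho\ne0$ because no two inputs are antipodal. ∎
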